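# Which Dirac–Frenkel solution does vanishing inertia select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertia and Tikhonov regularization both make the parameter dynamics of the Dirac–Frenkel principle well posed. We ask whether the computed function still depends on the choice between them when the regularization is sent to zero, and show that it does. For an open set of problems and initial data, an output weight reaches zero in finite time, and the Dirac–Frenkel solution splits into a continuum of continuations that differ in function space. Up to a linear drift, the inner weights arrive like $|t|^\Lambda c_-$ and leave like $t^\Lambda c_+$. Under open conditions on the spectrum of the matrix $\Lambda$, we prove that vanishing inertia selects $c_+=2\cos(\pi(I+\Lambda)/3)\,c_-$, whereas vanishing Tikhonov regularization selects $c_+=c_-$. Both laws hold in continuous time and for the semi-implicit Euler scheme. In an example whose solution is representable up to an arbitrarily small error $O(\delta)$, the Tikhonov limit has error $O(\delta)$, while the inertial limit has a relative error of about 44%.

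## 1 Introduction

Consider an equation $\dot u=F(u)$ in a real Hilbert space $H$, together with an ansatz
$$\hat u(t)=\Phi(\theta(t))$$
with finitely many parameters, such as a neural network or a sum of wave packets. Write $J=D\Phi$ and $f=F\circ\Phi$. The Dirac–Frenkel principle requires $\dot{\hat u}$ to be the orthogonal projection of $f(\theta)$ onto the range of $J(\theta)$ [1, 2]. Where $J$ is injective, this is an ordinary differential equation for $\theta$. The loss of injectivity is known as the matrix singularity problem [3] or as tangent space collapse [4].

Raviola and Peherstorfer [5] remove the singularity with Dirac–Frenkel dynamics with inertia (DFI),
$$\tau^2\ddot\theta+\varepsilon^2\dot\theta+J(\theta)^*\bigl(J(\theta)\dot\theta-f(\theta)\bigr)=0. \tag{1}$$
The case $\tau=0$ is the Tikhonov regularization analyzed by Feischl, Lasser, Lubich and Nick [6]. If the two added terms only chose among parameter velocities that describe the same function, then $\hat u$ would forget them as $\tau,\varepsilon\to0$. We ask whether it does, and what the limit is if it does not.

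The error bounds of [4, 5, 6] do not decide this, because they control a solution only up to its defect. The closest earlier result is in [7], where a related momentum method recovers an exactly representable collision of two waves, while minimal-norm dynamics keep the waves locked together. Outside this literature, it is well known that families of solutions can pass through singular points of quasilinear differential equations [8, 9]. Drivas and Mailybaev [10] select continuations past an isolated non-Lipschitz point by smoothing the vector field, and find situations in which the outcome is independent of the smoothing. We know of no earlier work that identifies the limit of (1) past a point where the Dirac–Frenkel solution branches.

We study a collapse that is present in every network with a linear output layer: when an output weight vanishes, $J$ does not see the inner weights of that unit. We show that Dirac–Frenkel solutions can reach such a point from an open set of initial data and can leave it with an arbitrary amplitude $c_+$. Our main result, Theorem 1, is that vanishing inertia selects
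$$c_+=2\cos\Bigl(\frac{\pi}{3}(I+\Lambda)\Bigr)c_- ,$$
where $c_-$ is the incoming amplitude and $\Lambda$ is an explicit matrix. When the spectrum of $\Lambda$ also lies below one, vanishing Tikhonov regularization selects $c_+=c_-$, which gives a different function whenever $c_-\neq0$. The two laws hold on the two sides of the scale $\tau^2=\varepsilon^3$. The theorem treats the full nonlinear dynamics, with any number of parameters, and includes the time discretization of [5].

## 2 Preliminaries and problem formulation

This section fixes the scheme and describes the Dirac–Frenkel solutions among which it has to choose.

### 2.1 Euler-discretized DFI

The parameter space is Euclidean, with norm $|\cdot|$. We assume that $\Phi$ and $f$ are smooth maps into $H$, which allows $F$ to be a differential operator. Let $t_k$ be a grid with step $h$, and put $\partial_h\xi_k=(\xi_k-\xi_{k-1})/h$. Algorithm 1 of [5] reads
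$$\theta_{k+1}=\theta_k+h\dot\theta_k,\qquad \tau^2\partial_h\dot\theta_k+\varepsilon^2\dot\theta_k+J(\theta_k)^*\bigl(J(\theta_k)\dot\theta_k-f(\theta_k)\bigr)=0. \tag{2}$$
Here $\dot\theta_k$ is the velocity called $v_{k+1}$ in [5], and $\dot\theta_{-1}=v_0$.

### 2.2 Sign changes of an output weight

Single out one unit by writing
$$\Phi(x,a,w)=\Psi(x)+a\,\phi(x,w),\qquad a\in\mathbb R,\quad w\in\mathbb R^n .$$
The unit has output weight $a$ and inner weights $w$. The vector $x$ collects all other parameters, including those of earlier layers. Set $z=(x,a)$, $A=\partial_z\Phi$ and $B=\partial_w\phi$, so that $J\dot\theta=A\dot z+aB\dot w$.

We work where $(A\;B)$ is injective, so that $a=0$ is the only source of collapse. Let $b_z=(b_x,b_a)$ and $b_w$ be the smooth functions of $\theta$ that minimize $\|Ab_z+Bb_w-f\|_H$, and let $f^\perp=f-Ab_z-Bb_w$. For $a\ne0$, the Dirac–Frenkel equations are
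$$\dot z=b_z(\theta),\qquad a\,\dot w=b_w(\theta). \tag{3}$$
A *crossing point* is a point with $a=0$, $b_w=0$ and $b_a>0$. (The case $b_a<0$ follows by changing the signs of $a$ and $\phi$.) At a crossing point we define
$$\Lambda=b_a^{-1}\,\partial_wb_w .$$

To compute $\Lambda$, put
$$E=(A^*A)^{-1}A^*B,\qquad G=B^*(B-AE),\qquad Q=\langle f^\perp,\partial_w^2\phi\rangle_H .$$
The Schur complement $G$ is symmetric positive definite. Differentiate $(A\;B)^*f^\perp=0$ with respect to $w$ at a crossing point. Since $\partial_wf=0$ there, we obtain
$$(A\;B)^*\bigl(A\,\partial_wb_z+B(\partial_wb_w+b_aI)\bigr)=(0,Q).$$
Eliminating $\partial_wb_z$ gives
$$\Lambda=b_a^{-1}G^{-1}Q-I. \tag{4}$$
Thus $G\Lambda$ is symmetric, and $\Lambda$ has real eigenvalues $\gamma_1\le\dots\le\gamma_n$. We write $\gamma_0=\min\{1,\gamma_1\}$.

**Assumption 1 (Attracting crossing point).** The point $\theta_*=(x_*,0,w_*)$ is a crossing point, $1$ is not an eigenvalue of $\Lambda$, and
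$$0<\gamma_1\le\gamma_n<2\gamma_0 .$$

For $n=1$ this says $\Lambda\in(0,2)\setminus\{1\}$. By the implicit function theorem, the crossing points near $\theta_*$ form a smooth graph $(x,0,\bar w(x))$. At each of them we define the drift
$$m=b_a^{-1}(I-\Lambda)^{-1}(\partial_zb_w)\,b_z .$$
Let $\mu,\nu$ be any numbers with $\mu<\gamma_0$ and $\gamma_n<\nu<2\mu$. Near $\theta_*$, the spectrum of $\Lambda$ lies in $[\mu,\nu]$, and
$$|t^\Lambda|\le C\max\{t^\mu,t^\nu\},\qquad t>0. \tag{5}$$

*Remark 1.* Assumption 1 persists, at a nearby point, under small smooth perturbations of $\Psi$, $\phi$ and $f$. It also requires no special architecture. Take a point with $a=0$ at which $(A\;B)$ is injective and the derivatives $\partial_{w_i}\partial_{w_j}\phi$, $i\le j$, are independent modulo its range. Adding a constant source to $F$, we can arrange $f=\phi+f^\perp$ there with any symmetric $Q$. By (4), every real spectrum then occurs.

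### 2.3 Non-unique dynamics in function space

A solution of (3) that tends to $\theta_*$ as $t\uparrow0$ is an *incoming branch*. One that tends to $\theta_*$ as $t\downarrow0$ is an *outgoing branch*. We identify branches that agree near $t=0$.

**Proposition 1 (Branches through a sign change).** *Let Assumption 1 hold.*

1. *Every solution of (3) that starts sufficiently close to $\theta_*$ with $a<0$ reaches, in finite time, a crossing point that satisfies Assumption 1.*
2. *Every branch has a unique amplitude $c\in\mathbb R^n$ such that*
$$w(t)=w_*+mt+|t|^\Lambda c+O(|t|^{2\mu}). \tag{6}$$
*Each $c$ is the amplitude of exactly one incoming and one outgoing branch.*
3. *Joining any incoming branch to any outgoing branch gives a $C^1$ curve $\hat u$ that satisfies the Dirac–Frenkel principle at all times, including $t=0$. Different outgoing amplitudes give different curves $\hat u$.*

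*Proof.* Put $e=w-\bar w(x)$ and use $r=|a|$ as the independent variable. Then $dx/dr=O(1)$ and
$$r\,\frac{de}{dr}=\bigl(\Lambda+O(|\theta-\theta_*|)\bigr)e+O(r).$$
In the norm defined by $G(\theta_*)$, this gives $r\frac{d}{dr}|e|_G\ge\mu|e|_G-Cr$ in a neighborhood of $\theta_*$. Since $\mu<1$,
$$|e(r)|_G\le (r/r_0)^\mu\bigl(|e(r_0)|_G+Cr_0\bigr),\qquad r\le r_0 .$$
A solution that starts close to $\theta_*$ with $a<0$ therefore stays in the neighborhood, and $e\to0$ as $a\uparrow0$. This proves part 1. It also shows that every branch satisfies $\theta-\theta_*=O(|t|^\mu)$.

For part 2, substitute $z=z_*+t(b_z(\theta_*)+\zeta)$ and $w=w_*+mt+y$. The second equation in (3) becomes
$$t\dot y=\Lambda y+\mathcal N(t,\zeta,y),\qquad \mathcal N=\frac{b_w(\theta)}{b_a(\theta_*)+\zeta_a}-mt-\Lambda y .$$
By the definitions of $\Lambda$ and $m$, the smooth function $\mathcal N$ vanishes to second order at the origin. Along a branch we have $\zeta,y=O(|t|^\mu)$, so the derivative of $|t|^{-\Lambda}y$ is $O(|t|^{2\mu-\nu-1})$. Hence $|t|^{-\Lambda}y$ has a limit $c$, and
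$$\zeta(t)=\frac1t\int_0^t\bigl(b_z(\theta)-b_z(\theta_*)\bigr)\,ds,\qquad y(t)=|t|^\Lambda c+\int_0^t(t/s)^\Lambda\mathcal N\,\frac{ds}{s}.$$
This proves (6), and then $\zeta,y=O(|t|^{\gamma_0})$.

Conversely, fix $c$ and consider these integral equations on a short one-sided interval. Use the norm $\sup|t|^{-\mu}\max\{|\zeta|/L,|y|\}$, where $L/4$ exceeds a Lipschitz constant of $b_z$. By (5) and $2\mu>\nu$, the right-hand sides define a contraction of the unit ball. Every branch with amplitude $c$ lies in this ball on a short enough interval. This gives existence and uniqueness.

For part 3, note that $\dot{\hat u}=Ab_z+Bb_w$ tends to $Ab_z$, evaluated at $\theta_*$, from both sides. This is the projection of $f(\theta_*)$ onto the range of $A$, which is the range of $J(\theta_*)$. Finally,
$$\Phi(z,w)-\Phi(\tilde z,\tilde w)=\bar A(z-\tilde z)+a\bar B(w-\tilde w)$$
with averages $\bar A,\bar B$ of $A,B$. Near $\theta_*$ the operator $(\bar A\;\bar B)$ is injective, so $\Phi$ is injective on $\{a\neq0\}$ there. ∎

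The Dirac–Frenkel principle thus leaves $n$ real numbers in the future of $\hat u$ undetermined.

## 3 Linear passage through a sign change

Near a crossing point, the equation for the inner weights will reduce to a linear system with a turning point. We solve that system first. In this section $G$ is any symmetric positive definite matrix, $G\Lambda$ is symmetric, and the spectrum of $\Lambda$ lies in $[\mu,\nu]\subset(0,2)$. Constants are uniform on compact sets of such pairs. We set
$$S_{\rm I}=2\cos\bigl(\pi(I+\Lambda)/3\bigr),\qquad S_{\rm T}=I .$$

### 3.1 Connection formula

For $n=1$, the next lemma follows from classical formulas for Kummer functions [11, §13.2]. In general $G$ and $\Lambda$ do not commute, and the system does not decouple. We use a rotation of the complex variable instead, an idea familiar from the Airy equation and from Sibuya's work [12].

**Lemma 1 (Connection formula).** *The equation*
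$$Y''+sG(sY'-\Lambda Y)=0 \tag{7}$$
*has an entire $n\times n$ solution such that, as $|s|\to\infty$,*
$$Y=\bigl(I+O(|s|^{-3})\bigr)(-s)^\Lambda,\quad Y'=O(|s|^{-1})(-s)^\Lambda\qquad\text{for }|\arg(-s)|\le\pi/3, \tag{8}$$
$$Y=\bigl(S_{\rm I}+O(s^{-3})\bigr)s^\Lambda,\quad Y'=O(s^{-1})s^\Lambda\qquad\text{for }s>0. \tag{9}$$

*Proof.* In the variable $\zeta=(-s)^3/3$, equation (7) is
$$\zeta Y_{\zeta\zeta}+(\tfrac23-\zeta G)Y_\zeta+\tfrac13G\Lambda Y=0. \tag{10}$$
We construct $Y_\zeta$ as a Laplace transform. The system
$$3p(p+G)P'=-(p+G\Lambda)P$$
has a simple pole at $p=0$ with residue $-\Lambda/3$, no two eigenvalues of which differ by a nonzero integer. It therefore has a solution $P=P_0(p)p^{-\Lambda/3}$ with $P_0$ holomorphic at $0$ and $P_0(0)=I$ [13, Ch. 4, Thm. 4.1]. The matrix $(p+G)^{-1}(p+G\Lambda)$ is bounded on $|\arg p|\le3\pi/4$, so $P_0$ continues to this sector with polynomial growth.

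For $|\arg\zeta|\le\pi$, define
$$Z(\zeta)=\int e^{-\zeta p}P(p)\,dp\qquad\text{along the ray }\arg p=-\tfrac34\arg\zeta .$$
The integral converges, and it is holomorphic in $\zeta$ because small rotations of the ray do not change it. Substituting $p=\xi/\zeta$ gives
$$Z=\zeta^{-1}\bigl(\Gamma(I-\Lambda/3)+O(|\zeta|^{-1})\bigr)\zeta^{\Lambda/3},\qquad Z'=O(|\zeta|^{-2})\zeta^{\Lambda/3},$$
where $\Gamma$ is Euler's function. Since $(p(p+G)P)'=(\frac53p+G-\frac13G\Lambda)P$, integration by parts yields
$$\zeta Z''+(\tfrac53-\zeta G)Z'+G(\tfrac13\Lambda-I)Z=0 .$$
It follows that
$$Y=3(G\Lambda)^{-1}\bigl((\zeta G-\tfrac23)Z-\zeta Z'\bigr)$$
satisfies $Y_\zeta=Z$, and hence (10). Its leading term is $3\Lambda^{-1}\Gamma(I-\Lambda/3)\zeta^{\Lambda/3}$. Multiplying on the right by an invertible function of $\Lambda$ gives (8). As a solution of (7), $Y$ is entire in $s$.

The Taylor coefficients of $Y$ at $s=0$ satisfy
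$$Y_2=0,\qquad (j+3)(j+2)Y_{j+3}=G(\Lambda-j)Y_j .$$
They therefore vanish for $j\equiv2 \pmod 3$. With $\omega=e^{2\pi i/3}$, this means
$$Y(s)=-\omega Y(\omega s)-\bar\omega Y(\bar\omega s).$$
For $s>0$, both arguments on the right lie in the sector of (8). Since $-\omega=e^{-i\pi/3}$, we obtain
$$Y(s)=\bigl(e^{-i\pi(I+\Lambda)/3}+e^{i\pi(I+\Lambda)/3}+O(s^{-3})\bigr)s^\Lambda .$$
Differentiating the rotation identity gives the bound on $Y'$. ∎

The matrix $S_{\rm I}$ does not depend on $G$ and commutes with $\Lambda$. Modes with different exponents are coupled during the passage, but they separate again afterwards.

### 3.2 Stability of the passage

Let $\lambda>0$ be the duration of the passage, and write $\langle s\rangle=|s|+\lambda$. We consider the inertial and Tikhonov models
$$\lambda^3y''+sG(sy'-\Lambda y)=d, \tag{11I}$$
$$\lambda^2y'+sG(sy'-\Lambda y)=d, \tag{11T}$$
with $S=S_{\rm I}$ and $S=S_{\rm T}$, respectively. Equations and derivative bounds are understood almost everywhere.

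**Lemma 2 (Perturbed passage).** *Let $\kappa>\nu$, and let $\rho/\lambda$ be sufficiently large. Suppose that $y$ solves (11I) or (11T) on $[-\rho,s_1]$, where $s_1\le3\rho$ and $|d|\le K\langle s\rangle^{1+\kappa}$. Put $M=|y(-\rho)|+\rho|y'(-\rho)|$, omitting the second term for (11T). Then*
$$|y(s)|+\langle s\rangle|y'(s)|\le C(\langle s\rangle/\rho)^\mu(M+K\rho^\kappa). \tag{12}$$
*If $s_1\ge\rho$, then also*
$$|y(\rho)-Sy(-\rho)|\le C\bigl(K\rho^\kappa+(\lambda/\rho)^3M\bigr). \tag{13}$$

*Proof.* Rescaling $s$, and replacing $K$ by $K\lambda^\kappa$, we may assume $\lambda=1$. Extend $d$ by zero up to $3\rho$.

Consider (11I), and take $Y$ from Lemma 1. Fix a large constant $s_0$. On $[-\rho,-s_0]$, write $y=Yc(s)$ and $\xi=Yc'=y'-Y'Y^{-1}y$. Then
$$\xi'+(s^2G+Y'Y^{-1})\xi=d,\qquad Y'Y^{-1}=O(|s|^{-1}).$$
Thus $|\xi|'\le-3c_0s^2|\xi|+|d|$ for some $c_0>0$, and scalar comparison gives
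$$|\xi(s)|\le CM\rho^{-1}e^{-c_0(\rho^3-|s|^3)}+CK|s|^{\kappa-1}.$$
By (8), we have $|\rho^\Lambda c'|\le C(\rho/|s|)^\nu|\xi|$ and $\rho^\Lambda c(-\rho)=(I+O(\rho^{-3}))y(-\rho)$. Integrating, and using $\kappa>\nu$, we find
$$\rho^\Lambda c(s)=y(-\rho)+O(\rho^{-3}M+K\rho^\kappa). \tag{14}$$
This proves (12) for $s\le-s_0$.

For $s\ge-s_0$, put $\tilde y=y-Yc(-s_0)$ and $K'=K+M\rho^{-3-\kappa}$. The function $\tilde y$ solves (11I), with $\tilde y(-s_0)=0$ and $\tilde y'(-s_0)=\xi(-s_0)=O(K')$. By Gronwall's lemma, $\tilde y$ and $\tilde y'$ are $O(K')$ on $[-s_0,s_0]$.

On $s\ge s_0$, repeat the substitution for $\tilde y$ with the matrix
$$Y(\omega s)=\bigl(e^{-i\pi\Lambda/3}+O(s^{-3})\bigr)s^\Lambda ,$$
which also solves (7) and is invertible. The new $\xi$ is $O(K's^{\kappa-1})$, so
$$|\tilde y|+s|\tilde y'|\le CK'\Bigl(s^\kappa+\int_{s_0}^s(s/r)^\nu r^{\kappa-1}\,dr\Bigr)\le CK's^\kappa .$$
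Combining this with (9) and (14) proves (12) and (13).

For (11T), the coefficient $s(I+s^2G)^{-1}G\Lambda$ of the homogeneous system is odd and equals $\Lambda/s+O(|s|^{-3})$. All homogeneous solutions are therefore even, and the propagator satisfies $U(\rho,-\rho)=I$. For $s\ge1$, the logarithmic derivative of their $G$-norm lies between $\mu/s-Cs^{-3}$ and $\nu/s+Cs^{-3}$. Hence
$$|U(s,r)|\le C\max\bigl\{(\langle s\rangle/\langle r\rangle)^\mu,(\langle s\rangle/\langle r\rangle)^\nu\bigr\}.$$
The forcing $(I+r^2G)^{-1}d(r)$ is $O(K\langle r\rangle^{\kappa-1})$. Variation of constants gives (13) and the bound on $y$. The equation then gives the bound on $y'$. ∎

## 4 Vanishing regularization in Euler-discretized DFI

We now return to the nonlinear scheme (2). After two auxiliary estimates, we identify its limit.

### 4.1 Auxiliary estimates

The first estimate is the usual singular perturbation argument away from collapse.

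**Lemma 3 (Regular intervals).** *Let $\theta(t)$ be a Dirac–Frenkel solution on $[T_0,T_1]$ along which $J$ is injective. Suppose that $\tau,\varepsilon,h\to0$, that $(t_0,\theta_0)\to(T_0,\theta(T_0))$, and that $v_0$ stays bounded. Then $\theta_k-\theta(t_k)\to0$ uniformly on $[T_0,T_1]$, and $\dot\theta_k-\dot\theta(t_k)\to0$ uniformly on compact subsets of $(T_0,T_1]$.*

*Proof.* In a compact tube around the solution, $J^*J\ge2c_0>0$ and $V=(J^*J)^{-1}J^*f$ is Lipschitz. For $e_k=\dot\theta_k-V(\theta_k)$, the scheme gives
$$(\tau^2/h+\varepsilon^2+J^*J)e_k=(\tau^2/h)\bigl(\dot\theta_{k-1}-V(\theta_k)\bigr)-\varepsilon^2V(\theta_k).$$
So $e_0$ is bounded. For $k\ge1$ we have $\dot\theta_{k-1}-V(\theta_k)=e_{k-1}+O(h+h|e_{k-1}|)$. For small $\tau$, it follows that
$$(\tau^2/h+2c_0)|e_k|\le(\tau^2/h+c_0)|e_{k-1}|+C(\tau^2+\varepsilon^2),$$
and therefore
$$|e_k|\le C\exp\Bigl(-\frac{c_0kh}{\tau^2+2c_0h}\Bigr)+C(\tau^2+\varepsilon^2).$$
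In particular $\sum_k h|e_k|\to0$. The Gronwall estimate for the perturbed Euler method shows that the iterates stay in the tube and converge. ∎

**Lemma 4 (Discrete comparison).** *Let $r_j\ge\lambda\ge h$ and $|r_j-r_{j-1}|\le C_1h$ for all $j$, and let $\ell\in\mathbb R$. There is $L=L(C_1,\ell)$ with the following property. Suppose that*
$$|\tau^2\partial_h\xi_j+\Omega_j\xi_j|\le K\omega_jr_j^\ell,$$
*where $\Omega_j\ge\omega_jI$ is symmetric and $\omega_j>L\tau^2/\lambda$. Then $|\xi_{j-1}|\le2Kr_{j-1}^\ell$ implies $|\xi_j|\le2Kr_j^\ell$.*

*Proof.* For large $L$ we have $\tau^2|\partial_h(r^\ell)_j|\le C(\tau^2/\lambda)r_j^\ell\le\omega_jr_j^\ell/2$. Hence
$$(\tau^2/h+\omega_j)|\xi_j|\le2K(\tau^2/h)r_{j-1}^\ell+K\omega_jr_j^\ell\le2K(\tau^2/h+\omega_j)r_j^\ell .\qquad∎$$

### 4.2 The selected solution

Fix $\sigma>\gamma_n-\gamma_0$. The choice $\sigma=1$ is always allowed. We let $\lambda\to0$ in one of two regimes.

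- **(I)** Inertia dominates: $\lambda=\tau^{2/3}$ and $h/\lambda+\varepsilon^2/\lambda^2=O(\lambda^\sigma)$. Put $S=S_{\rm I}$.
- **(T)** Tikhonov regularization dominates: $\lambda=\varepsilon$ and $h/\lambda+\tau^2/\lambda^3=O(\lambda^\sigma)$. Here we also require $\gamma_n<1$. Put $S=S_{\rm T}$.

Regime (I) includes $\varepsilon=0$, and regime (T) includes $\tau=0$.

**Theorem 1 (Selection by vanishing regularization).** *Let Assumption 1 hold. Let $\theta^S:[-T,T']\to\mathbb R^{\dim\theta}$ be a Dirac–Frenkel solution with $J$ injective for $t\neq0$, which arrives at $\theta_*$ with amplitude $c_-$ and leaves with amplitude*
$$c_+=Sc_- .$$
*Start (2) at time $-T$, with $\theta_0\to\theta^S(-T)$ and bounded $v_0$. Then, in the corresponding regime,*
$$\max_{t_k\le T'}|\theta_k-\theta^S(t_k)|\longrightarrow0 .$$
*The solutions of (1) also converge uniformly to $\theta^S$, with $h=0$ in the definition of the regimes.*

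*Proof.* Choose $\mu<\gamma_0$ and $\nu,\kappa$ such that
$$\gamma_n<\nu<\kappa<\min\{2\mu,\mu+\sigma\},$$
with $\kappa<1$ in regime (T). We first take $\rho>0$ small, and then take $\lambda$ and the initial error small depending on $\rho$. Constants do not depend on $\rho$, $\lambda$ or the step index. In both regimes $\tau^2\le\lambda^3$, $\varepsilon\le\lambda$ and $h\le C\lambda^{1+\sigma}$.

Let $k_0$ be the last index with $t_{k_0}\le-\rho$, and set
$$r_k=|a_k|+\lambda,\qquad N_k=|w_k-\bar w(x_k)|+r_k|\dot w_k|+|\dot z_k-b_z(\theta_k)| .$$
Steps 1–5 prove by induction that
$$N_k\le r_k^\mu\qquad\text{for }k\ge k_0,\ t_k\le2\rho. \tag{15}$$
By Lemma 3, (3) and (6), we have $r_{k_0}\asymp\rho$ and $N_{k_0}\le C\rho^{\gamma_0}$. So (15) holds at $k_0$. Suppose that it holds for $k_0\le j<k$.

*Step 1: a provisional bound.* For $j<k$ the velocities $\dot z_j$ are bounded. Hence $r_j\le C\rho$, $|\theta_j-\theta_*|\le C\rho^\mu$ and $\dot a_j=b_a(\theta_*)+O(\rho^\mu)>0$. It follows that $|r_j-r_{j-1}|\le Ch$ for $j\le k$, and that $|\theta_k-\theta_{k-1}|\le Cr_k^\mu$. In particular, $w_k-\bar w(x_k)$ and $b_w(\theta_k)$ are $O(r_k^\mu)$.

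By (2), the velocity $\dot\theta_k$ minimizes
$$\|A(\dot z-b_z)+B(a\dot w-b_w)\|_H^2+\varepsilon^2|\dot\theta|^2+\frac{\tau^2}{h}|\dot\theta-\dot\theta_{k-1}|^2,$$
with coefficients evaluated at $\theta_k$. The value at $\dot\theta=\dot\theta_{k-1}$ is $O(r_k^{2\mu})$. The first term therefore bounds $\dot z_k-b_z$ and $a_k\dot w_k$ by $Cr_k^\mu$. The other two give the same bound for $\lambda\dot w_k$, because $\varepsilon=\lambda$ or $\tau^2/h\ge\lambda^2$. Thus
$$N_j\le Cr_j^\mu\qquad\text{for }k_0\le j\le k.$$

*Step 2: elimination of the other parameters.* With coefficients evaluated at $\theta_j$, put
$$p_j=a_j\dot w_j-b_w,\qquad q_j=\dot z_j-b_z+Ep_j .$$
The two components of (2) are
$$\tau^2\partial_h\dot z_j+\varepsilon^2\dot z_j+A^*Aq_j=0,\qquad \tau^2\partial_h\dot w_j+\varepsilon^2\dot w_j+a_j(Gp_j+B^*Aq_j)=0. \tag{16}$$
Since $p_j,q_j=O(r_j^\mu)$, the second equation gives
$$\tau^2\partial_h\dot w_j=O(r_j^{1+\mu}). \tag{17}$$
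We have $\partial_h(aE)_j=O(1)$ and $\dot\theta_{j-1}=O(r_j^{\mu-1})$, so the product rule yields
$$\partial_hq_j=\partial_h\dot z_j+a_jE\,\partial_h\dot w_j+O(r_j^{\mu-1}).$$
Consequently $\tau^2\partial_hq_j+A^*Aq_j=O(r_j^2)$. By Lemma 3, $p_{k_0}$ and $q_{k_0}$ tend to zero for fixed $\rho$. As $A^*A$ is uniformly positive definite, Lemma 4 gives
$$q_j=O(r_j^2). \tag{18}$$

*Step 3: frozen coefficients.* Let $i$ be the first index in $[k_0,k]$ with $a_i\ge0$, or $i=k$ if there is none. Extrapolate to $a=0$ by setting
$$t_\circ=t_i-a_i/\dot a_i,\qquad x_\circ=x_i+(t_\circ-t_i)\dot x_i,\qquad\theta_\circ=(x_\circ,0,\bar w(x_\circ)).$$
Let $s_j=t_j-t_\circ$, and let $\Lambda_\circ$, $m_\circ$, $G_\circ$ be the values of $\Lambda$, $m$, $b_a^2G$ at $\theta_\circ$.

Because $a$ increases at a rate bounded above and below, we have $|t_j-t_i|+|t_i-t_\circ|\le Cr_j$, and $r_l\le Cr_j$ for all $l$ between $i$ and $j$. For these $l$, both $\theta_l-\theta_\circ$ and $\dot z_l-b_z(\theta_\circ)$ are $O(r_j^\mu)$. Summation gives
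$$z_j=z_\circ+s_jb_z(\theta_\circ)+O(r_j^{1+\mu}),\qquad|\theta_j-\theta_\circ|\le Cr_j^\mu. \tag{19}$$
The $a$-component shows that $r_j\asymp\langle s_j\rangle$. At $j=k_0$ it also shows that $t_\circ=O(\rho^{1+\mu})$.

Put $y_j=w_j-w_\circ-m_\circ s_j$ and $\dot y_j=\dot w_j-m_\circ$. Then $y_j=y_{j-1}+h\dot y_{j-1}$ and $|y_j|+r_j|\dot y_j|\le Cr_j^\mu$. Taylor expansion of $b_w$, together with (19) and the definition of $m$, gives
$$p_j=b_a(\theta_\circ)(s_j\dot y_j-\Lambda_\circ y_j)+O(r_j^{2\mu}).$$
Therefore
$$\mathcal L_j:=s_jG_\circ(s_j\dot y_j-\Lambda_\circ y_j)=a_jGp_j+O(r_j^{1+2\mu}). \tag{20}$$
From (16), (18) and (20), and from the product rule, we obtain
$$\tau^2\partial_h\dot y_j+\varepsilon^2\dot w_j+\mathcal L_j=O(r_j^{1+\kappa}), \tag{21}$$
$$\partial_h\mathcal L_j=s_j^2G_\circ\partial_h\dot y_j+O(r_j^\mu). \tag{22}$$

*Step 4: reduction to the linear models.* In regime (I), we have $\varepsilon^2\dot w_j=O(\lambda^{2+\sigma}r_j^{\mu-1})=O(r_j^{1+\kappa})$. Let $\Delta_j=\dot w_j-\dot w_{j-1}$. Subtract consecutive instances of (21). By (22) and $hr_j^\mu=O(r_j^{1+\kappa})$,
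$$\tau^2\partial_h\Delta_j+s_j^2G_\circ\Delta_j=O(r_j^{1+\kappa}).$$
By (17), also $\lambda^2\Delta_j=(h/\lambda)\tau^2\partial_h\dot w_j=O(r_j^{1+\kappa})$. We may therefore add $2L\lambda^2\Delta_j$ to the left-hand side. Lemma 4 then applies with $\omega_j\asymp r_j^2$ and $\ell=\kappa-1$. Since $\Delta_{k_0}\to0$ by Lemma 3, it gives $\Delta_j=O(r_j^{\kappa-1})$.

In this regime, let $y(s)$ be the piecewise quadratic $C^1$ function with $y'(s_j)=\dot y_j$ and $y(s_j)=y_j+\frac h2\dot y_j$. These conditions are compatible, and $y''=\partial_h\dot y_j$ on $(s_{j-1},s_j)$.

In regime (T), we have $\varepsilon^2m_\circ=O(r_j^{1+\kappa})$ because $\kappa<1$. Put $\xi_j=\varepsilon^2\dot y_j+\mathcal L_j$ and $\Omega_j=\varepsilon^2I+s_j^2G_\circ$. Equations (21) and (22), with $\tau^2=O(\lambda^{3+\sigma})$, give
$$\tau^2\partial_h\xi_j+\Omega_j\xi_j=O(r_j^{3+\kappa}).$$
Moreover $\xi_{k_0}=O(r_{k_0}^{1+\kappa})$, by (20) and $p_{k_0}\to0$. Since $\tau^2/\lambda=o(\lambda^2)$, Lemma 4 gives $\xi_j=O(r_j^{1+\kappa})$.

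In this regime, let $y(s)$ be piecewise linear with $y(s_j)=y_j+h\dot y_j$, so that $y'=\dot y_j$ on $(s_{j-1},s_j)$.

In both regimes, for $s\in(s_{j-1},s_j)$,
$$y(s)-y_j=O(hr_j^{\mu-1})=O(r_j^\kappa),\qquad y'(s)-\dot y_j=O(r_j^{\kappa-1}).$$
Hence $y$ solves (11I) or (11T), with matrices $G_\circ,\Lambda_\circ$ and with $|d|\le C\langle s\rangle^{1+\kappa}$.

*Step 5: closing the induction.* Apply (12) from the initial time $s_{k_0}=-\rho+O(\rho^{1+\mu})$, at which $M\le C\rho^{\gamma_0}$. This gives
$$|y_k|+r_k|\dot y_k|\le C\rho^{\gamma_0-\mu}r_k^\mu .$$
Next, $|w_k-\bar w(x_k)|\le|y_k|+Cr_k$ and $|p_k|\le C(|y_k|+r_k|\dot y_k|+r_k)$. Since $\dot z_k-b_z=q_k-Ep_k$, we conclude from (18) that
$$N_k\le C(|y_k|+r_k|\dot y_k|+r_k)\le C\rho^{\gamma_0-\mu}r_k^\mu .$$
For small $\rho$, this proves (15).

*Step 6: identification of the limit.* Fix such a $\rho$, and let $k$ be the last index with $t_k\le2\rho$. We have $|\dot\theta_j|\le C\langle t_j-t_\circ\rangle^{\mu-1}$, so the linear interpolants of the iterates are uniformly Hölder continuous on $[-\rho,2\rho]$. Let $\theta^\infty$ be the uniform limit of a subsequence.

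By Lemma 3 and continuity, $\theta^\infty=\theta^S$ on $[-\rho,0]$. Applying (19) at the grid point nearest to $0$ shows that $t_\circ\to0$ and $\theta_\circ\to\theta_*$. For $t>0$, we have $a^\infty(t)>0$, and the discrete velocities are locally bounded. Lemma 3, restarted at any such time, shows that $\theta^\infty$ solves (3). It is thus an outgoing branch, with some amplitude $c$.

For fixed $0<\varrho<\rho/2$, apply (13) on $[-\varrho,\varrho]$ and pass to the limit along the subsequence. By (6),
$$\varrho^\Lambda c-S\varrho^\Lambda c_-=O(\varrho^\kappa).$$
Since $S$ commutes with $\Lambda$, this gives $|c-Sc_-|\le C\varrho^{\kappa-\nu}$. Letting $\varrho\to0$ yields $c=Sc_-$. By Proposition 1, every subsequential limit equals $\theta^S$. Lemma 3 covers the remaining intervals $[-T,-\rho]$ and $[\rho,T']$.

Finally, consider (1). Its solution exists until $\theta$ leaves a fixed compact neighborhood of the path $\theta^S$, because the equation is linear in the velocity. For fixed $\tau$ and $\varepsilon$, the scheme (2) is a convergent one-step method for (1). Choose $h$ so small that the regime holds and that the iterates are within $\lambda$ of the solution up to the earlier of the exit time and $T'$. The discrete result then excludes an exit and gives convergence. ∎

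### 4.3 Interpretation and discussion of the selection laws

On an eigenvector of $\Lambda$ with eigenvalue $\gamma$, inertia multiplies the amplitude by $2\cos(\pi(1+\gamma)/3)$. This factor decreases from $1$ to $-2$ as $\gamma$ runs from $0$ to $2$. For $\gamma<1/2$, the inner weights turn back with a smaller amplitude. For $\gamma>1/2$, they are carried through to the other side, and for $\gamma>1$ the amplitude also grows. Tikhonov regularization, in its range $\gamma_n<1$, always sends them back with the same amplitude.

The inertial factor never equals $1$ for $\gamma\in(0,2)$. By Proposition 1, whenever both regimes apply and $c_-\ne0$, *their limits are different functions*.

The scaling proposed in [5, §5.3] is $\varepsilon\asymp h$ and $\tau\asymp h^\alpha$ with $\alpha<3/2$. It lies in regime (I) when $\alpha>0$ and
$$\frac{3}{2\alpha}-1>\gamma_n-\gamma_0 .$$
This always holds for $0<\alpha\le3/4$. If $n=1$ and $\Lambda<1$, it holds on the whole range $0<\alpha<3/2$. In that case every $\sigma>0$ is allowed, so the exponent in the dividing scale $\tau^2=\varepsilon^3$ is sharp.

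By (4), the defect $f^\perp$ cannot vanish at an attracting crossing point. One might conclude that the selection only matters for approximations that are already poor. The next section shows otherwise.

## 5 An explicit example

We give a problem in which the two limits can be computed and only one of them is accurate.

### 5.1 Setup

Let $H$ be the $L^2$ space of $2\pi$-periodic functions, with measure $d\xi/2\pi$, and set
$$g(\xi)=3+\cos\xi+\cos2\xi,\qquad F(u)=g,\qquad\Phi(a,w)=a\,g(\cdot-w).$$
Start at $t=-1$ from $(a,w)=(-1,\delta)$, with small $\delta>0$. The exact solution with this initial state is
$$u(t)=(t+1)g-g(\cdot-\delta)=\Phi(t,0)+O(\delta).$$

### 5.2 Results

**Proposition 2 (Order-one effect of vanishing inertia).** *For each fixed small $\delta>0$ and any $\sigma>0$, the approximations given by (1) and (2) converge on $[-1,1]$ to a function $\hat u_{\rm I}$ in regime (I), and to a function $\hat u_{\rm T}$ in regime (T). These satisfy*
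$$\max_{[-1,1]}\|\hat u_{\rm T}-u\|_H\le C\delta,\qquad\lim_{\delta\to0}\frac{\|\hat u_{\rm I}(1)-u(1)\|_H}{\|u(1)\|_H}=\frac{\sqrt{19}}{10}.$$

*Proof.* We have $\|g\|_H^2=10$, $\|g'\|_H^2=5/2$ and $g\perp g'$. Put
$$\psi(w)=\langle g,g(\cdot-w)\rangle_H=9+\tfrac12\cos w+\tfrac12\cos2w .$$
Equations (3) become
$$\dot a=\tfrac1{10}\psi(w),\qquad a\dot w=\tfrac25\psi'(w)=-\tfrac15\sin w\,(1+4\cos w).$$
The minimum of $\psi$ is attained at $w_*=\arccos(-1/4)$, where $\psi=135/16$ and $\psi''=15/8$. Hence $\dot a\ge27/32$ everywhere, and $(0,w_*)$ satisfies Assumption 1 with
$$m=0,\qquad\Lambda=\frac{4\psi''(w_*)}{\psi(w_*)}=\frac89,\qquad S_{\rm I}=2\cos\frac{17\pi}{27}<0 .$$
Integrating $d\log|a|/dw=\psi/(4\psi')$ shows that the orbits in $0<w<\pi$, other than $w\equiv w_*$, are
$$|a|=K\chi(w),\qquad\chi(w)=\frac{|1+4\cos w|^{9/8}}{(1-\cos w)^{1/2}(1+\cos w)^{3/4}} .$$
The amplitude of such a branch has the sign of $w-w_*$, and its modulus is a fixed multiple of $K^{-8/9}$. Our solution has $K=1/\chi(\delta)=O(\delta)$ and reaches $w_*$ from below. Theorem 1 therefore applies in both regimes.

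In regime (T), the outgoing branch has the same $K$ and lies in $0<w<w_*$. Thus $|a|w\le C\delta$ throughout, and
$$|1-\dot a|\le Cw^2\le C\min\{1,\delta^2/a^2\}.$$
Integrating with respect to $a$ gives $|a(t)-t|\le C\delta$. Hence
$$\|\hat u_{\rm T}(t)-tg\|_H\le C(|a-t|+|a|w)\le C\delta .$$
It also follows that the crossing time, which is the same in both regimes, is $O(\delta)$.

In regime (I), the outgoing branch lies in $w_*<w<\pi$, with constant $|S_{\rm I}|^{-9/8}K=O(\delta)$. For fixed $t>0$, we get $\chi(w(t))\to\infty$ as $\delta\to0$, and so $w(t)\to\pi$. By dominated convergence, $a(1)\to\psi(\pi)/10=9/10$. Finally, $u(1)\to g$ and
$$\bigl\|\tfrac9{10}g(\cdot-\pi)-g\bigr\|_H^2=\tfrac{19}{10}=\tfrac{19}{100}\|g\|_H^2 .\qquad∎$$

In particular, for $\varepsilon\asymp h$ and $\tau\asymp h^\alpha$ with any $0<\alpha<3/2$, refining the time step makes the scheme converge to the inaccurate branch. This is consistent with the a posteriori bounds of [5], since the defect stays of order one on that branch. The limit is taken at fixed $\delta$, so the example does not compare the two methods at a fixed, tuned regularization.

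## 6 Conclusions

When an output weight changes sign, the Dirac–Frenkel principle can leave the represented function undetermined, and this is stable under perturbations of the data. The regularization then decides how the function continues, however small it is. Inertia and Tikhonov regularization decide by different explicit laws, both of which survive time discretization. The difference can be of order one even when the solution is almost exactly representable.

The analysis concerns one collapsing unit in an otherwise nondegenerate parametrization, under the spectral condition of Assumption 1. We have not determined the limit outside that condition, in the presence of a persistent kernel, or at the critical scale $\tau^2\asymp\varepsilon^3$. The Tikhonov law is proved only for $\gamma_n<1$.
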